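# Mask-Dependent Delays Can Make the Sparsified Asynchronous Algorithm SPY Diverge: A Threshold of Order 1/κ at the Maximal Stepsize

Claude

*Autonomous unpublished manuscript*

## Abstract

SPY is an asynchronous proximal gradient algorithm in which each worker returns a random subset of coordinates, called a mask. Its convergence theorem allows the delays to depend on past masks. We show that the theorem is false in this generality. For standard random masks, a large condition number κ and stepsizes near the top of the admissible range, we construct quadratic problems and bounded delays for which the expected error grows exponentially along a subsequence. Two workers and four coordinates suffice.

We then measure the dependence of the delays on the masks in nats per epoch. For a fixed mask distribution of this kind, large κ and the maximal stepsize, the critical amount is of order 1/κ. A suitable constant times 1/κ can cause almost sure divergence. Below a smaller constant times 1/κ, SPY converges almost surely and identifies a near-optimal support, with no growth condition on the delays.

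## 1 Introduction

**Random masks and asynchronous delays.** We consider $M$ workers and a master that jointly solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^M\pi_if_i(x)+r(x),\tag{1}$$

where the weights $\pi_i>0$ sum to one and each $f_i$ is $\mu$-strongly convex and $L$-smooth. We write $\kappa=L/\mu$. In the SPY algorithm of Grishchenko, Iutzeler, Malick and Amini [1], the master sends a point and a random mask to a worker, which returns the masked coordinates of a gradient step. Each coordinate is selected with probability $p$.

The analysis in [1] makes two assumptions on the delays. For mean-square convergence, they must be independent of future masks, but may depend on past ones [1, Assumption 2]. The later version keeps this permission [2, Section 3.3]. For almost sure identification of the support, the growth of the delays is also restricted [1, Assumption 3]. We ask how far these two assumptions can be relaxed.

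**Contributions.** The first assumption is already too weak, and once it is corrected the second is unnecessary.

Our main result is a divergent example (Theorem 5). It applies to the usual ways of drawing masks, for large $\kappa$, and for stepsizes in an interval ending at $2/(\mu+L)$. One worker has weight of order $1/\kappa$, which allows two unbalanced workers or order $\kappa$ equally weighted ones. The delays are chosen adversarially from the masks already returned.

- With bounded delays and $r=0$, the expected error is unbounded. This contradicts Theorem 1 and Corollary 2 of [1], and Theorem 3.1 of [2].
- With logarithmically growing delays, the iterates are almost surely unbounded when $r=0$. With $\ell_1$ regularization, they are unbounded, and so fail to identify the support, with probability arbitrarily close to one.

The second schedule needs only $O(1/\kappa)$ nats of information about the masks per epoch, with a constant depending on the mask distribution. This order is optimal. For every admissible stepsize $\gamma$, a dependence below $p\gamma\mu$ nats per epoch guarantees almost sure convergence and identification (Theorem 3). In particular, delays independent of the masks may grow arbitrarily fast.

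**Outline.** Section 2 discusses earlier work. Section 3 defines the dependence rate and proves convergence below the threshold. Section 4 constructs the divergent example.

## 2 Related literature

**On delays that depend on the sampled coordinates.** The difficulty is known for shared-memory methods. Leblond, Pedregosa and Lacoste-Julien [3] observed that ordering updates by completion time can bias the samples. Sun, Hannah and Yin [4] measured block-dependent delays and analyzed coordinate descent without independence, using stepsizes adapted to the delays. Cheung, Cole and Tao [5] constructed adversarial schedules that stall stochastic coordinate descent when there are many processors.

SPY differs because it averages points rather than gradients. Without masks, this averaging converges under every schedule in which all workers keep responding [6], so large delays alone cannot make it fail.

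**On divergence of asynchronous iterations.** In the classical examples of Chazan and Miranker [7], the adversary chooses the coordinates. Our adversary chooses only which worker responds next. Every mask is drawn honestly and every computed update is applied.

**On identification.** As in [1], identification follows from almost sure convergence; see [8] for the general principle. In [1], the errors are summed over all iterations, which requires control of the epoch lengths. We replace this sum by a maximal inequality. Its induction on the number of active workers is in the spirit of Amemiya and Ando's work on products of contractions [9]. Our measure of dependence, and the change of measure that goes with it, adapt the max-information argument of Dwork et al. [10].

## 3 Convergence under weak dependence

### 3.1 The algorithm and its schedulers

**Assumption 1** (On the problem). *The $f_i$ are $\mu$-strongly convex and $L$-smooth, $r$ is proper, convex and lower semicontinuous, and $0<\gamma\le 2/(\mu+L)$.*

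**Assumption 2** (On the masks). *The masks are i.i.d. subsets of $\{1,\dots,d\}$, and each coordinate belongs to a mask with probability $p\in(0,1)$.*

The map $T_i=I-\gamma\nabla f_i$ is Lipschitz with constant $q=1-\gamma\mu$. We set

$$\alpha=p(1-q^2)\ge p\gamma\mu .$$

Let $x^\star$ solve (1), and put $x_i^\star=T_ix^\star$ and $\bar x^\star=\sum_i\pi_ix_i^\star$. Then $x^\star=\operatorname{prox}_{\gamma r}(\bar x^\star)$.

**Updates.** Worker $i$ holds a local variable $x_i$, the last point $z_i$ it received, and a mask. At time $0$ it has $x_i=z_i=\bar x^0$ and its own mask. At time $k\ge1$, one worker $i=i^k$ returns its mask $S$, and

$$x_i\leftarrow[T_iz_i]_S+[x_i]_{S^c},\qquad \bar x^k=\sum_j\pi_jx_j,\qquad z_i\leftarrow x^k=\operatorname{prox}_{\gamma r}(\bar x^k).\tag{2}$$

Here $[x]_S$ is $x$ with the entries outside $S$ set to zero. The worker then receives a fresh mask.

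The epochs are those of [1]. We have $k_0=0$, and $k_{m+1}$ is the first time by which every worker has returned an update computed from a point sent at time $k_m$ or later.

**Schedulers.** A *scheduler* draws $i^k$ from a distribution $\mathsf P_k$ that may depend on $i^1,\dots,i^{k-1}$ and on the masks drawn before time $k$. The resulting delays are independent of future masks, as [1, Assumption 2] requires.

For a probability law $Q$ on sequences of workers, let

$$\Lambda_k=\frac{\prod_{t\le k}\mathsf P_t(i^t)}{Q(i^1,\dots,i^k)} .$$

**Definition** (Dependence rate). *A scheduler has dependence rate at most $\theta$ if there is a law $Q$ such that, almost surely, all $k_m$ are finite and $\limsup_m\frac1m\ln\Lambda_{k_m}\le\theta$.*

A schedule with finite epochs that is independent of the masks has rate $0$: take $Q$ to be its own law. If the scheduler is a deterministic function of the masks, $\ln\Lambda_k$ is the length of a code for its decisions.

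### 3.2 Convergence and identification

We first study fixed schedules that use only a nonempty set $A$ of workers, starting from an arbitrary state. The other workers keep their variables. Let $\hat x$ be the unique solution of

$$\hat x=\operatorname{prox}_{\gamma r}\Big(\sum_{i\in A}\pi_iT_i\hat x+\sum_{i\notin A}\pi_ix_i\Big).\tag{3}$$

It exists because the right side is a contraction in $\hat x$. Define

$$W_k=\max_{i\in A}\max\big\{\|x_i^k-T_i\hat x\|,\ \|z_i^k-\hat x\|\big\}.$$

In the next two lemmas, epochs refer to the workers in $A$. The first lemma is the argument of [1, Theorem 1] in a setting where it is valid.

**Lemma 1** (Fixed schedules). *Under Assumptions 1 and 2, for a fixed schedule in $A$ and $k\ge k_m$,*

$$\mathbb EW_k^2\le2|A|\,(1-\alpha)^{\max(m-1,0)}\,W_0^2 .$$

*Proof.* Put $u_i^k=\mathbb E\|x_i^k-T_i\hat x\|^2$ and $v_i^k=\mathbb E\|z_i^k-\hat x\|^2$. Since the schedule is fixed, the mask returned at time $k$ is independent of the variables at time $k-1$. For $i=i^k$, this gives

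$$u_i^k\le(1-p)u_i^{k-1}+pq^2v_i^{k-1},\qquad v_i^k\le\max_{j\in A}u_j^k.\tag{4}$$

The second inequality uses (3), nonexpansiveness of the proximity operator and convexity. Hence all these quantities are at most $W_0^2$.

Suppose that $u_j^k\le(1-\alpha)^mW_0^2$ for all $j\in A$ and $k\ge k_m$. For $k\ge k_{m+1}$, the last update of worker $i$ uses a point sent at some time $t\ge k_m$. Therefore

$$u_i^k\le(1-p)u_i^t+pq^2v_i^t\le(1-\alpha)^{m+1}W_0^2.$$

This proves the bound on $u_i^k$ by induction. For $m\ge1$ and $k\ge k_m$, the point $z_i^k$ was sent at time $k_{m-1}$ or later, so $v_i^k\le(1-\alpha)^{m-1}W_0^2$. Summing the $2|A|$ terms finishes the proof. □

An epoch can contain arbitrarily many iterations, so Lemma 1 does not by itself control the largest error. However, a long epoch consists mostly of stretches in which some worker is idle. In such a stretch, the other workers approach an equilibrium of their own.

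**Lemma 2** (Maximal inequality). *Under Assumptions 1 and 2, every fixed schedule in $A$, finite or infinite, satisfies*

$$\mathbb E\sup_kW_k^2\le C_{|A|}W_0^2,\qquad C_a=(80a/\alpha)^a .$$

*Proof.* We use induction on $a=|A|$, with $W=0$ and $C_0=1$ for the empty set. Let $t_0=0$, and let $t_{n+1}$ be the first time by which every worker of $A$ has updated after $t_n$, or $\infty$ if there is none. Since $t_{2m}\ge k_m$, Lemma 1 gives

$$\sum_{n:\,t_n<\infty}\mathbb EW_{t_n}^2\le2a\Big(2+\frac2\alpha\Big)W_0^2\le\frac{8a}{\alpha}W_0^2.\tag{5}$$

Some worker $i\in A$ does not update strictly between $t_n$ and $t_{n+1}$. Condition on the variables at time $t_n$, and define $\hat x'$ and $W'$ for the set $A\setminus\{i\}$. Comparing the two equations (3) gives

$$\|\hat x'-\hat x\|\le(1-\pi_i)\|\hat x'-\hat x\|+\pi_i\|x_i^{t_n}-T_i\hat x\|,$$

so $\|\hat x'-\hat x\|\le W_{t_n}$. It follows that $W'_{t_n}\le2W_{t_n}$, and that $W_k\le W'_k+W_{t_n}$ for $t_n\le k<t_{n+1}$. By induction,

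$$\mathbb E\sup_{t_n\le k<t_{n+1}}W_k^2\le(8C_{a-1}+2)\,\mathbb EW_{t_n}^2 .$$

Summing and using (5) gives the constant $80aC_{a-1}/\alpha\le C_a$. □

**Theorem 3** (Convergence and identification). *Let Assumptions 1 and 2 hold, and let the scheduler have dependence rate at most $\theta<-\ln(1-\alpha)$. Then, almost surely,*

$$\limsup_{m\to\infty}\ \max_{k_m\le k<k_{m+1}}\|x^k-x^\star\|^{2/m}\le e^\theta(1-\alpha)<1 .$$

*If $r=\lambda\|\cdot\|_1$ and $f=\sum_i\pi_if_i$, then almost surely, for all large $k$,*

$$\operatorname{supp}(x^\star)\subseteq\operatorname{supp}(x^k)\subseteq\{j:|\nabla_jf(x^\star)|=\lambda\}.$$

*The three sets coincide when the problem is non-degenerate.*

*Proof.* Let $Y_m=\max_{k_m\le k<k_{m+1}}\|\bar x^k-\bar x^\star\|^2$. Consider the reference experiment in which the schedule is drawn from $Q$ independently of the masks.

Condition on that schedule and take $A=\{1,\dots,M\}$. Then $\hat x=x^\star$ and $\|\bar x^k-\bar x^\star\|\le W_k$. Applying Lemma 1 up to time $k_m$ and Lemma 2 afterwards gives

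$$\mathbb E_{\rm ref}\big[Y_m\mathbf 1_{k_{m+1}<\infty}\big]\le K(1-\alpha)^m,$$

with $K$ independent of $m$.

The true probability of a history up to time $k$ is $\Lambda_k$ times its reference probability. Thus, for $\theta'>\theta$ and $\rho>e^{\theta'}(1-\alpha)$,

$$\mathbb P\big[Y_m>\rho^m,\ \Lambda_{k_{m+1}}\le e^{\theta'm}\big]\le K\big(e^{\theta'}(1-\alpha)/\rho\big)^m .$$

These probabilities are summable, and $\Lambda_{k_{m+1}}\le e^{\theta'm}$ for all large $m$ almost surely. The Borel–Cantelli lemma and $\|x^k-x^\star\|\le\|\bar x^k-\bar x^\star\|$ give the rate.

In particular, $\bar x^k\to\bar x^\star$. For the $\ell_1$ norm, $x^k_{[j]}\ne0$ exactly when $|\bar x^k_{[j]}|>\gamma\lambda$. We have $|\bar x^\star_{[j]}|>\gamma\lambda$ on the support of $x^\star$, and $|\bar x^\star_{[j]}|<\gamma\lambda$ when $|\nabla_jf(x^\star)|<\lambda$. The inclusions follow. □

**Remark 1** (Where independence is needed). The proof in [1] treats the last mask returned by a worker as a fresh sample. When delays depend on masks, being the last one returned is itself information about that mask.

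The claimed inequality can then fail after one iteration, even for small stepsizes. Take $d=M=2$, equal weights, $r=0$ and independently selected coordinates. Let $u=(1,1)/\sqrt2$, $v=(1,-1)/\sqrt2$ and $\beta=p(1-p)$, and set

$$f_{1,2}(x)=\frac\mu2\|x\|^2\pm\frac{\beta}{4\gamma}\langle v,x\rangle,\qquad \bar x^0=u.$$

Here $x^\star=0$, and [1, Theorem 1] asserts that $\mathbb E\|x^1\|^2\le1+\beta^2/16$.

If worker $i$ responds first, then $\|x^1\|^2\ge1-\gamma\mu+\beta\chi_i/8$, where $\chi_{1,2}=\pm(\mathbf 1_{2\in S}-\mathbf 1_{1\in S})$ is evaluated on that worker's mask. Let the worker with the larger $\chi_i$ respond. Since $\mathbb E\max(\chi_1,\chi_2)=2\beta(1-\beta)\ge\beta$, the assertion fails whenever $\gamma\mu<\beta^2/16$.

## 4 Divergence above the threshold

Remark 1 gives a small gain once. To diverge, the scheduler must gain repeatedly, and by more than it loses while waiting for favorable masks.

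**Assumption 3** (Additional assumption for divergence). *We have $d\ge4$, and the trace $S\cap\{1,2,3,4\}$ takes each of its 16 values with probability at least $w>0$.*

This holds for independently selected coordinates (Option I of [1]). It also holds for uniform subsets of size $pd$ when $4\le pd\le d-4$ (Option II).

### 4.1 A first-order gain at a second-order cost

Set $s=w^3/24$ and $c=\sqrt{1-s^2}$. In the first four coordinates, consider the orthonormal vectors

$$a=\tfrac1{\sqrt2}(c,c,s,-s),\qquad b=\tfrac1{\sqrt2}(s,-s,c,c).$$

Let $V$ be their span and $\Pi$ the orthogonal projection onto $V$. On $V$ we use the norm $N(\xi a+\zeta b)=|\xi|+|\zeta|$.

**Lemma 4.** *For every $y\in V$, there are a block $B\in\{\{1,2\},\{3,4\}\}$ and an index $j\le4$ such that*

$$y'=\Pi\big(y-2[y]_B\big),\qquad y''=\Pi\big(-y+[y-y']_{\{j\}}\big)$$

*satisfy $N(y')=(1-2s^2)N(y)$ and $N(y'')\ge(1+s/3)N(y)$.*

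*Proof.* Write $y=\xi a+\zeta b$. Exchanging the two blocks exchanges $a$ and $b$, so we may assume $|\xi|\ge|\zeta|$. With $B=\{1,2\}$,

$$y'=(1-2s^2)(-\xi a+\zeta b),\qquad y-y'=2c^2\xi a+2s^2\zeta b .$$

Put $\sigma=1$ for $j=3$ and $\sigma=-1$ for $j=4$. The coordinates of $y''$ in the basis $(a,b)$ are

$$\xi''=-\xi+s^2c\,(c\xi+\sigma s\zeta),\qquad \zeta''=-(1-s^2c^2)\zeta+\sigma sc^3\xi .$$

Choose $j$ so that $\sigma\xi\zeta\le0$. The two terms of $\zeta''$ then do not cancel. Since $|\xi|\ge N(y)/2$ and $s\le1/24$,

$$N(y'')\ge\big(1-2s^2+sc^3/2\big)N(y)\ge(1+s/3)N(y).\qquad\square$$

The scheduler will move from $y$ to $y'$, at a relative cost of order $s^2$. If the next two masks are favorable, it moves on to $y''$ and gains order $s$. If they are not, it lets later updates overwrite them before the other workers have moved appreciably.

### 4.2 The divergent example

**Theorem 5** (Divergence). *Let Assumptions 2 and 3 hold. There are constants $\eta\in(0,1)$ and $C$, depending only on $p$ and $w$, with the following property. Suppose that*

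$$\kappa\ge\frac{16}{\eta^3},\qquad\frac{2-\eta}L\le\gamma\le\frac2{\mu+L},\qquad\frac{\gamma\mu}\eta\le\pi_M\le\frac{2\gamma\mu}\eta .$$

*Then there are quadratic functions $f_i$ satisfying Assumption 1, all minimized at $x^\star=0$, such that for $r=\lambda\|\cdot\|_1$:*

*(a) For every $\lambda\ge0$ and $\delta>0$, there are an initial point and a scheduler for which $\limsup_k\|x^k\|=\infty$ with probability at least $1-\delta$. The probability is one if $\lambda=0$. The scheduler has dependence rate at most $C/\kappa$, and $k_{m+1}-k_m=O(\log m)$ almost surely.*

*(b) For $\lambda=0$, there are an initial point and a scheduler with bounded delays for which $\limsup_k(\mathbb E\|x^k\|)^{1/k}>1$.*

*Both schedulers are deterministic functions of the masks already returned to the master.*

The condition on the weights allows $M=2$. It also allows $M=\lfloor\eta/(\gamma\mu)\rfloor$ equal weights. For $\lambda>0$ the problem is non-degenerate, yet on the event in (a) the support is wrong infinitely often.

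*Proof.* Put $\nu=\gamma\mu$ and $\varepsilon=\pi_M$, so that $1/\kappa\le\nu\le2/\kappa\le\eta^3/8$. Take

$$f_i(x)=\frac\mu2\|x\|^2+\frac\mu{2\eta^2}\|x-\Pi x\|^2\quad(i<M),\qquad f_M(x)=\frac L2\|x\|^2 .$$

These functions satisfy Assumption 1. We call workers $1,\dots,M-1$ the *group*. Their common map $T$ and the map of worker $M$ are

$$T=(1-\nu)I-\frac\nu{\eta^2}(I-\Pi),\qquad T_M=-\varrho I\quad\text{with }1-\eta\le\varrho\le1 .$$

We start at a positive multiple of $a$. Coordinates beyond the fourth then remain zero, and the proximity operator moves a point by at most $2\gamma\lambda$.

The scheduler never reads a mask before it is returned. Each returned mask is therefore independent of those returned earlier.

**Step 1: the invariant.** The schedule consists of cycles. At the start of each cycle, there will be a nonzero $v\in V$ such that, with $R=N(v)$,

$$\|x_i-v\|,\ \|z_i-v\|\le12\eta R\quad(i<M),\qquad\|x_M\|,\ \|z_M\|\le2R.\tag{6}$$

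This holds initially. If $R<2\lambda/\mu$, the scheduler *gives up* and runs the workers in round-robin order forever. Otherwise $2\gamma\lambda\le\nu R$, which we assume in Steps 2 and 3.

**Step 2: settling the group.** Suppose that all variables have norm at most $2R$. Let $\hat x$ solve (3) with $A$ equal to the group. Then

$$\hat x=\varepsilon\big(I-(1-\varepsilon)T\big)^{-1}(x_M+g/\varepsilon)\qquad\text{for some }g\text{ with }\|g\|\le2\gamma\lambda\le\varepsilon\eta R .$$

The matrix $\varepsilon(I-(1-\varepsilon)T)^{-1}$ has its eigenvalue on $V$ in $[1-\eta,1]$ and its eigenvalue on $V^\perp$ in $[0,3\eta]$. Hence $\|\hat x-\Pi x_M\|\le7\eta R$. For small $\eta$, we also get $\|\hat x\|\le3R$ and $\|T\hat x-\hat x\|\le3\eta R$.

To *settle* the group, run it alone in round-robin order, in blocks of $n_1$ sweeps. Stop at the end of the first block at which $W\le\eta R$.

Initially $W\le5R$, and every two sweeps complete an epoch of the group. Choose $n_1$ even with $50M(1-\alpha)^{n_1/2-1}\le\eta^2/2$. By Lemma 1 and Markov's inequality, more than $l$ blocks are needed with conditional probability at most $2^{-l}$. After settling,

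$$\|x_i-\Pi x_M\|,\ \|z_i-\Pi x_M\|\le11\eta R\qquad(i<M).\tag{7}$$

The variables $x_M$ and $z_M$ are unchanged.

**Step 3: one cycle.** Set $y=-v$, and take $B,j,y',y''$ from Lemma 4. The cycle has four stages.

1. Run $n_0=\lfloor\eta^3/\nu\rfloor$ rounds in which workers $1,\dots,M$ update once each. Then run worker $M$ alone until its newly returned masks cover $\{1,2,3,4\}$. Settle the group.
2. Let worker $M$ update twice. End the cycle unless the second mask has trace $B$.
3. Settle the group, and let worker $M$ update twice. End the cycle unless the traces are $\{1,2,3,4\}$ and $\{j\}$, in this order.
4. Settle the group. The cycle is a *success*.

The initial rounds serve to make each cycle contain many epochs. Given the past, success has probability at least $w^3$.

We now track the variables. In this step, $O(\cdot)$ hides absolute constants.

During the initial rounds, the entries of $x_M$ and $z_M$ remain at most $2R$ in absolute value as long as those of the group do. Indeed, averaging, soft thresholding and $T_M$ all preserve this bound.

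Consider the largest deviation of an entry of a group variable from the corresponding entry of $v$. In one round, it increases by at most

$$O\big(\|T-I\|R+\varepsilon R+\gamma\lambda\big)=O(\nu R/\eta^2),$$

because each worker uses a point received before that round. By induction, this deviation stays $O(\eta R)$ throughout the $n_0$ rounds.

Whenever the group is within $O(\eta R)$ of a vector, the point sent to worker $M$ is within $O(\eta R)$ of that vector too. At its next update, worker $M$ writes the negative of that vector on its mask, up to $O(\eta R)$. Together with (7), this gives the following values, each up to $O(\eta R)$.

| Moment | Group | $x_M$ | $z_M$ |
|---|---|---|---|
| Stage 1, before settling | $-y$ | $y$ | $-y$ |
| End of stage 1 | $y$ | $y$ | $-y$ |
| End of stage 2, test passed | $y$ | $y-2[y]_B$ | $y$ |
| End of stage 3, test passed | $y'$ | $-y+[y-y']_{\{j\}}$ | $y'$ |
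| End of stage 4 | $y''$ | $-y+[y-y']_{\{j\}}$ | $y'$ |

In stage 2, the first update uses the old point $-y$, so it writes $y$ again. In stage 3, the first update uses the old point $y$ and the second uses $y'$.

If a test fails, the group and $z_M$ are still as shown. From the end of stage 1 onwards, each entry of $x_M$ is within $O(\eta R)$ of the corresponding entry of $y$, $-y$ or $-y'$. Thus $\|x_M\|\le\sqrt2R+O(\eta R)$, and the hypothesis of Step 2 holds at every settling.

Let $v^+$ be the value of $\Pi x_M$ at the last settling of the cycle, and put $R^+=N(v^+)$. Up to an error of $N$-norm at most $K\eta R$, with $K$ absolute, $v^+$ equals $y$, $y'$ or $y''$. It equals $y''$ on success.

Fix $\eta$ small enough for the estimates above and such that $K\eta\le s^2$. Lemma 4 gives

$$R^+\ge\Big(1-3s^2+\frac s3\mathbf 1_{\rm success}\Big)R.\tag{8}$$

In particular, $R^+\ge0.99R$. So (7) and the bounds on $x_M$ and $z_M$ restore (6) for $v^+$. The last iterate of the cycle is within $O(\eta R)$ of $v^+$, and hence has norm at least $R^+/2$.

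**Step 4: growth.** Inequality (8) implies

$$\ln(R^+/R)\ge\frac s4\mathbf 1_{\rm success}-4s^2 .$$

The right side is bounded and has conditional mean at least $sw^3/4-4s^2=2s^2$. If the scheduler gives up, define all later success indicators to be $1$.

By the martingale strong law, the sum of the right sides over $n$ cycles is at least $s^2n-Z$ for all $n$, where $Z$ is almost surely finite. Azuma's inequality and a union bound give $Z\le Z_\delta$ with probability at least $1-\delta$, for a constant $Z_\delta$ independent of the initial point.

Start with $R>2\lambda e^{Z_\delta}/\mu$. On that event, the scheduler never gives up and $R\to\infty$. If $\lambda=0$, it never gives up in any case, and $R\to\infty$ almost surely.

**Step 5: the dependence rate.** The schedule of a cycle is determined by at most three binary decisions and four positive integers. The decisions are whether to give up and the outcomes of the two tests. The integers are the covering time in stage 1 and the numbers of blocks in the settlings. Each integer exceeds $l$ with conditional probability at most $4\max(1-p,\tfrac12)^l$.

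Let $Q$ be the law of the schedule obtained by making the decisions with fair coins and giving each integer the value $l$ with probability $2^{-l}$. Our scheduler is deterministic, so the numerator of $\Lambda_k$ is $1$. Each cycle begun by time $k$ therefore contributes at most $(3+\text{the sum of its integers})\ln2$ to $\ln\Lambda_k$. By the martingale strong law, the limsup of the average contribution per cycle is almost surely at most a constant $C'(p)$.

Every two initial rounds complete an epoch. Each cycle therefore contains at least $\lfloor n_0/2\rfloor\ge\eta^3\kappa/12$ epoch endpoints, and the dependence rate is at most $12C'(p)/(\eta^3\kappa)$. If the scheduler gives up, $\Lambda_k$ stays bounded.

By the tail bounds and Borel–Cantelli, cycle $n$ has length $O(\log n)$ almost surely. An epoch meets at most two cycles. This proves (a).

**Step 6: bounded delays.** Let $\lambda=0$. Cap the four integers at a constant large enough that, in each cycle, some cap is exceeded with conditional probability at most $s^2$. At the first such timeout, give up. Cycles now have length at most some fixed $\ell$, and all delays are bounded.

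By (8),

$$\mathbb E\big[R^+\mathbf 1_{\text{no timeout}}\mid\text{past}\big]\ge\big(1-3s^2+sw^3/3-2s^2\big)R=(1+3s^2)R .$$

If the first $n$ cycles have no timeout, they end by time $n\ell$. Starting from $\bar x^0=a$, we obtain

$$\sum_{k\le n\ell}\mathbb E\|x^k\|\ge\tfrac12(1+3s^2)^n .$$

This proves (b). □

The two theorems determine the order of the dependence that SPY tolerates.

**Corollary 6** (Critical dependence rate). *Fix a mask distribution satisfying Assumptions 2 and 3, and take $\gamma=2/(\mu+L)$. Let $\theta_c(\kappa)$ be the supremum of the $\theta$ such that SPY converges almost surely on every problem satisfying Assumption 1 with $L/\mu=\kappa$, from every initial point and under every scheduler of dependence rate at most $\theta$. For $\kappa\ge16/\eta^3$,*

$$\frac p\kappa\le\theta_c(\kappa)\le\frac C\kappa .$$

*Proof.* The lower bound is Theorem 3, since $-\ln(1-\alpha)\ge p\gamma\mu\ge p/\kappa$. The upper bound is Theorem 5(a) with $\lambda=0$. □

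## 5 Conclusion

When its delays are independent of the masks, SPY converges almost surely and identifies a near-optimal support, provided only that every worker keeps responding. For standard masks, large $\kappa$ and the maximal stepsize, independence can be relaxed by order $1/\kappa$ nats per epoch, and in the worst case no further.

The example uses a gradient step close to $-I$, so it needs $\gamma$ close to $2/L$. For smaller stepsizes, Remark 1 shows that the inequality stated in [1] can still fail. We do not know whether mask-dependent delays can cause divergence when $\gamma\le1/L$.
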